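\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ncorr}{\mathcal{N}}
\newcommand{\Acrit}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of the Convergence Rate of Multiobjective Accelerated
Proximal Gradient Methods with General Inertial Term}
\author{Claude}
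\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the accelerated proximal gradient method for convex composite
multiobjective optimization with history-dependent root momentum. Huang recently
proved that its merit function is $o(k^{-2})$ and its displacements are
$o(k^{-1})$. We give a shorter proof of the full theorem, with the same
hypotheses and the same finite bound. The classical FISTA energy inequality is
used twice. Started at index zero, it shows that a certain finite-dimensional
sequence is bounded. Applied between two indices of a convergent subsequence, it
gives both little-$o$ rates. No window estimate is needed. The same inequality
shows that the iterates converge to a weak Pareto point, and it shortens the
proof of Huang's results at the critical parameter $\alpha=3$.
\end{abstract}

\noindent\textbf{Keywords:} multiobjective optimization, accelerated proximal
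gradient method, momentum factor, merit function, little-$o$ rate

\noindent\textbf{MSC Classification:} 65K05, 90C25, 90C29

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}F(x)=\bigl(F_1(x),\ldots,F_m(x)\bigr),\qquad F_i=f_i+g_i,
\end{equation}
where the $f_i:\R^n\to\R$ are convex functions with Lipschitz gradients and the
$g_i:\R^n\to\R\cup\{+\infty\}$ are proper closed convex functions. Tanabe,
Fukuda and Yamashita extended the proximal gradient method and FISTA \cite{BT} to
this setting \cite{TFY19,TFY23}. The quality of an iterate $x^k$ is measured by
the merit value
\[
 U_k=\sup_z\sigma_k(z),\qquad \sigma_k(z)=\min_i\{F_i(x^k)-F_i(z)\},
\]
which is the objective gap when $m=1$.

For one objective and the momentum coefficient $(k-1)/(k+\alpha-1)$ with
$\alpha>3$, Attouch and Peypouquet \cite{AP} improved the rate $O(k^{-2})$ to
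$o(k^{-2})$. General coefficients are studied in \cite{AC}. For several
objectives, the root recurrence $t_{k+1}=\sqrt{t_k^2-at_k+b}+1/2$ with constant
parameters was introduced in \cite{TFY22}, where the rate $O(k^{-2})$ and, for
$a>0$, convergence of the iterates are established. Zhang and Yang \cite{ZY}
stated the rate $o(k^{-2})$ for $\alpha>3$. Their argument follows the scalar
one: it fixes a weak Pareto point $z$ and uses $\sigma_k(z)\ge0$.

Huang \cite{Huang} pointed out two obstacles to transferring the scalar
argument. The number $\sigma_k(z)$ has no definite sign, and a rate for each
fixed $z$ need not pass to the supremum. The main theorem of that paper
\cite[Theorem~5.1]{Huang} overcomes both, and allows $a$ and $b$ to vary with the
trajectory. Its proof, the only one we know, first obtains the rate $O(k^{-2})$
from a modified energy. It then begins a second analysis, of the distances
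$\norm{x^k-z}^2$ on windows $[K,4K]$. This involves selecting two indices with
small displacement, a weighted summation by parts, and separate estimates of the
boundary and interior terms \cite[Lemma~4.5]{Huang}.

We show that the second analysis can be omitted. Let
$w_k=t_kx^k-(t_k-1)x^{k-1}$ be the usual auxiliary point. The classical energy
inequality between the indices $K$ and $N$, evaluated at a maximizer of
$\sigma_N$, has a dissipation term at least of order $N^2U_N$ when $N\gg K$, up
to an error that vanishes as $K\to\infty$. The drop in energy is at most a
constant times the distance between the pairs $(t_K^2U_K,w_K)$ and
$(t_N^2U_N,w_N)$. These pairs are bounded and do not involve the comparison
point. Taking both $K$ and $N$ in one convergent subsequence makes the drop tend
to zero. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:root}. Both also use
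the one-step proximal inequality and the asymptotics of $t_k$.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}P{0.2\textwidth}P{0.37\textwidth}P{0.35\textwidth}@{}}
\toprule
Step & Proof in \cite{Huang} & Present proof\\
\midrule
Comparison points & suprema over enlarged balls & one maximizer $z_N$\\
Finite bound & modified three-term energy & classical energy inequality, summed
by parts\\
Little-$o$ rates & distance recursion, index selection, window estimate, transfer
to all indices & the same inequality along a convergent subsequence\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We give a self-contained proof of every assertion of
\cite[Theorem~5.1]{Huang}, restated as Theorem~\ref{thm:root}. The new step is
the subsequence argument just described.
\item We deduce that the whole sequence converges for every admissible history
(Corollary~\ref{cor:point}). This is listed as future work in \cite{Huang}.
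\item We recover the results of \cite{Huang} at $\alpha=3$
(Theorem~\ref{thm:critical}) without the relative-interior argument or the defect
identities used there. The proof of Theorem~\ref{thm:root} does not depend on
this part.
\end{itemize}

Section~\ref{sec:prelim} contains the hypotheses and notation, and
Section~\ref{sec:algorithm} recalls the method. Section~\ref{sec:key} derives the
known estimates that we need. The main theorem is proved in
Section~\ref{sec:root}. Section~\ref{sec:critical} deals with $\alpha=3$, and
Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{Huang}. Let
$X=\bigcap_i\operatorname{dom}g_i\ne\varnothing$, and let $\ell>0$ be any common
Lipschitz constant of the $\nabla f_i$. Inequalities between vectors are
componentwise. The weak Pareto set $X^*$ consists of the $p\in X$ for which
$F(z)<F(p)$ has no solution $z\in X$. It is the zero set of the nonnegative merit
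function
\[
 u_0(x)=\sup_{z\in X}\min_i\{F_i(x)-F_i(z)\},\qquad x\in X,
\]
and $U_k=u_0(x^k)$. The following hypothesis is in force throughout.

\begin{assumption}\label{ass:geometry}
Let $x^0\in X$ and $\mathcal L_0=\{x\in X:F(x)\le F(x^0)\}$. For each
$x\in\mathcal L_0$ some $p\in X^*$ satisfies $F(p)\le F(x)$, and
\[
 R:=\sup_{\xi\in F(X^*\cap\mathcal L_0)}\
 \inf_{z\in X,\ F(z)=\xi}\norm{z-x^0}^2<\infty .
\]
\end{assumption}

\emph{History-dependent root momentum.} Put $t_1=1$ and
\begin{equation}\label{eq:root}
 t_{k+1}=\sqrt{t_k^2-a_kt_k+b_k}+\tfrac12,\qquad k\ge1,
\end{equation}
where
\begin{equation}\label{eq:conditions}
 0\le a_k<1,\qquad \frac{a_k^2}{4}\le b_k\le\frac14,\qquad
 a_k\to\bar a\in(0,1).
\end{equation}
The parameters may depend on earlier iterates in any way, since we only use the
realized sequence $(t_k)$.

\emph{Rational momentum.} For $\alpha\ge3$, the constants
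$a_k=(\alpha-3)/(\alpha-1)$ and $b_k=a_k^2/4$ in \eqref{eq:root} give
$t_k=(k+\alpha-2)/(\alpha-1)$ for $k\ge1$. They satisfy \eqref{eq:conditions}
exactly when $\alpha>3$.

For both rules we set $t_0=0$ and $x^{-1}=x^0$. For $k\ge0$ write
\[
 v^k=x^k-x^{k-1},\quad D_k=\norm{v^k}^2,\quad
 w_k=x^k+(t_k-1)v^k,\quad W_k=U_k+\frac\ell2D_k,
\]
\[
 \beta_k=\frac{t_k-1}{t_{k+1}},\quad \eta_k=1-\beta_k^2,\quad
 \delta_k=t_k^2-t_{k+1}^2+t_{k+1},\quad S_k=\sum_{j=1}^k\delta_j .
\]
Thus $w_0=x^0$ and $D_0=\eta_0=\delta_0=S_0=0$. The finite bound is expressed
through
\[
 C_N=\sum_{j=1}^Nt_j=t_N^2+S_{N-1},\qquad P_k=\eta_kS_k-\delta_k,\qquad
 \Ncorr_N=\sum_{k=1}^{N-1}P_k^-D_k,
\]
where $P_k^\pm=\max\{\pm P_k,0\}$. We put $\Ncorr_\infty=\lim_N\Ncorr_N$.

\section{The accelerated proximal gradient method}\label{sec:algorithm}

For $k\ge0$ the method forms $y^k=x^k+\beta_kv^k$, so that $y^0=x^0$, and takes
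$x^{k+1}$ to be the minimizer of
\[
 \Psi_k(u)=\max_i\bigl\{f_i(y^k)+\ip{\nabla f_i(y^k)}{u-y^k}+g_i(u)-F_i(x^k)\bigr\}
 +\frac\ell2\norm{u-y^k}^2 .
\]
This function is closed and $\ell$-strongly convex with domain $X$. Hence the
minimizer exists, is unique, and belongs to $X$.

Multiplying all $f_i$, all $g_i$ and $\ell$ by $2/\ell$, with $(t_k)$ fixed,
changes neither the iterates nor $R$, and multiplies $\sigma_k$, $U_k$ and $W_k$
by $2/\ell$. \emph{We therefore take $\ell=2$ in Section~\ref{sec:key} and in all
proofs.} The two theorems are stated for general $\ell$.

\section{Key inequalities and energy function}\label{sec:key}

The estimates of this section are known in closely related forms
\cite{TFY23,TFY22,Huang}, and we prove them in full. The three lemmas use only
\begin{equation}\label{eq:clock}
 1=t_1\le t_2\le\cdots,\qquad \delta_k\ge0 ,
\end{equation}
which also gives $\eta_k\ge0$. Proposition~\ref{prop:limits} checks
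\eqref{eq:clock} for the root rule.

\begin{definition}[Energy function]
For $k\ge0$ and $z\in X$, let $\EE_k(z)=t_k^2\sigma_k(z)+\norm{w_k-z}^2$.
\end{definition}

This is the energy of \cite{BT} with $\sigma_k$ in place of the objective gap.
The choice of test points in the next proof is the standard scalar one; see
\cite{CD}.

\begin{lemma}\label{lem:basic}
For all $i$, all $k\ge0$, all $0\le K\le N$ and all $z\in X$,
\begin{gather}
 F_i(x^{k+1})+D_{k+1}\le F_i(x^k)+D_k-\eta_kD_k,\label{eq:descent}\\
 \sum_{k=K}^{N-1}\delta_k\sigma_k(z)\le\EE_K(z)-\EE_N(z).\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Delta_k=\max_i\{F_i(x^{k+1})-F_i(x^k)\}$ and $u\in X$. The descent lemma,
the strong convexity of $\Psi_k$, and the convexity of the $f_i$ give, in this
order,
\[
 \Delta_k\le\Psi_k(x^{k+1})\le\Psi_k(u)-\norm{x^{k+1}-u}^2
 \le-\sigma_k(u)+\norm{y^k-u}^2-\norm{x^{k+1}-u}^2 .
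\]
For $u=x^k$ this is \eqref{eq:descent}. Now take $u=x^k+(z-x^k)/t_{k+1}$. Since
$\sigma_k$ is concave and vanishes at $x^k$, we have
$\sigma_k(u)\ge\sigma_k(z)/t_{k+1}$. Also $t_{k+1}(y^k-u)=w_k-z$ and
$t_{k+1}(x^{k+1}-u)=w_{k+1}-z$. Therefore
\begin{equation}\label{eq:onestep}
 t_{k+1}^2\Delta_k+t_{k+1}\sigma_k(z)\le\norm{w_k-z}^2-\norm{w_{k+1}-z}^2 .
\end{equation}
As $\sigma_{k+1}(z)-\sigma_k(z)\le\Delta_k$, it follows that
$\delta_k\sigma_k(z)\le\EE_k(z)-\EE_{k+1}(z)$. Summing gives \eqref{eq:energy}.
\end{proof}

The next lemma supplies the comparison point.

\begin{lemma}\label{lem:max}
For each $N\ge1$ there is $z_N\in X$ with $\sigma_N(z_N)=U_N$ and
$\norm{z_N-x^0}^2\le R$.
\end{lemma}

\begin{proof}
Since $\sigma_N(x^N)=0$, there are $u^j\in X$ with $0\le\sigma_N(u^j)\to U_N$.
Then $F(u^j)\le F(x^N)$, and $F(x^N)\le F(x^0)$ by \eqref{eq:descent}.
Assumption~\ref{ass:geometry} provides $\hat u^j$ with $F(\hat u^j)\le F(u^j)$ and
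$\norm{\hat u^j-x^0}^2\le R+1/j$. Let $z_N$ be a cluster point of $(\hat u^j)$.
The function $\sigma_N$ is upper semicontinuous on $\R^n$ and equals $-\infty$
outside $X$. Hence $\sigma_N(z_N)\ge U_N$ and $z_N\in X$.
\end{proof}

Taking $K=0$ and $z=z_N$ in \eqref{eq:energy} leads to the cumulative estimate of
\cite[Lemma~4.1]{Huang}. We obtain it by rearranging the sum, as is done for
constant parameters in \cite[Lemma~9]{TFY22}.

\begin{lemma}\label{lem:cumulative}
For $1\le k\le N$ we have $\sigma_k(z_N)\ge W_N-D_k$. Moreover,
\begin{equation}\label{eq:cumulative}
 t_N^2U_N+S_{N-1}W_N+\norm{w_N-z_N}^2+\sum_{k=1}^{N-1}P_k^+D_k\le R+\Ncorr_N .
\end{equation}
\end{lemma}

\begin{proof}
Put $V_k=\sigma_k(z_N)+D_k$, so that $V_N=W_N$. By \eqref{eq:descent},
$V_k-V_{k+1}\ge\eta_kD_k\ge0$. This proves the first claim, and summation by parts
gives
\[
 \sum_{k=1}^{N-1}\delta_k\sigma_k(z_N)
 =S_{N-1}V_N+\sum_{k=1}^{N-1}\bigl[S_k(V_k-V_{k+1})-\delta_kD_k\bigr]
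 \ge S_{N-1}W_N+\sum_{k=1}^{N-1}P_kD_k .
\]
Insert this in \eqref{eq:energy} with $K=0$, where $\delta_0=0$ and
$\EE_0(z_N)=\norm{x^0-z_N}^2\le R$.
\end{proof}

It remains to record the growth of the coefficients, as in
\cite[Proposition~4.1]{Huang}.

\begin{proposition}\label{prop:limits}
Under \eqref{eq:root}--\eqref{eq:conditions}, condition \eqref{eq:clock} holds.
With $\kappa=(1-\bar a)/2$,
\[
 C_k\sim\frac{\kappa k^2}{2},\qquad \delta_k\sim\bar a\kappa k,\qquad
 S_k\sim\frac{\bar a\kappa k^2}{2},\qquad P_k\sim\bar ak .
\]
\end{proposition}

\begin{proof}
The radicand in \eqref{eq:root} exceeds $(t_k-a_k/2)^2$ by a number in $[0,1/4]$.
By induction, $t_k\ge1$ and $0\le t_{k+1}-t_k-(1-a_k)/2\le1/(4t_k)$ for $k\ge1$.
Thus $t_k$ increases to infinity, $t_{k+1}-t_k\to\kappa$, and $t_k\sim\kappa k$.
Squaring $t_{k+1}-1/2$ gives $\delta_k=a_kt_k+1/4-b_k\ge0$. The first three
equivalents follow. Finally, $1-\beta_k=(1+t_{k+1}-t_k)/t_{k+1}$, so
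$k\eta_k\to2(1+\kappa)/\kappa$ and $P_k/k\to\bar a(1+\kappa)-\bar a\kappa=\bar a$.
\end{proof}

\section{Convergence rate for \texorpdfstring{$\alpha>3$}{alpha>3}}\label{sec:root}

We now prove the main theorem. It covers every admissible root rule, and in
particular the rational rule with $\alpha>3$.

\begin{theorem}[{Huang \cite[Theorem~5.1]{Huang}}]\label{thm:root}
Let Assumption~\ref{ass:geometry} and \eqref{eq:root}--\eqref{eq:conditions}
hold. Then the iterates are bounded, and
\[
 \sum_{k\ge1}kD_k<\infty,\qquad U_k=o(k^{-2}),\qquad \norm{v^k}=o(k^{-1}).
\]
Only finitely many $P_k$ are negative, $\Ncorr_\infty<\infty$, and
\[
 0\le U_N\le\frac{\ell(R+\Ncorr_N)}{2C_N}\quad(N\ge1),\qquad
 \frac{C_N}{N^2}\to\frac{1-\bar a}{4}.
\]
\end{theorem}

\begin{proof}
\emph{Bounds.} Proposition~\ref{prop:limits} gives the limit of $C_N/N^2$. It also
gives $P_k>0$ for large $k$, so $\Ncorr_\infty<\infty$. The four terms on the left
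of \eqref{eq:cumulative} are nonnegative, and hence each is bounded in $N$. The
first two add up to at least $C_NU_N$, which is the finite bound. The third shows
that $(w_N)$ is bounded. So is $(x^N)$, because $x^N=(1-1/t_N)x^{N-1}+w_N/t_N$ is
a convex combination. The fourth gives $\sum_kkD_k<\infty$. In particular,
\[
 W_N=O(N^{-2}),\qquad \varepsilon_K:=\sum_{k\ge K}\delta_kD_k\to0 .
\]

\emph{Little-$o$ rates.} Let $1\le K\le N$ and apply \eqref{eq:energy} at $z=z_N$.
On the left use $\sigma_k(z_N)\ge W_N-D_k$, and on the right use
$\sigma_K(z_N)\le U_K$. With $M=\sup_{K,N}\norm{w_K+w_N-2z_N}<\infty$, this gives
\begin{equation}\label{eq:twoindex}
 (S_{N-1}-S_{K-1})W_N\le t_K^2U_K-t_N^2U_N+M\norm{w_K-w_N}+\varepsilon_K .
\end{equation}
Let $\Lambda=\limsup_kS_{k-1}W_k$. By the Bolzano--Weierstrass theorem there is an
infinite set $I$ of indices along which $(S_{k-1}W_k,\,t_k^2U_k,\,w_k)$ has a limit
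of the form $(\Lambda,\mu,\bar w)$. Fix $K$ and let $N\to\infty$ in $I$. Since
$S_{K-1}W_N\to0$, we obtain
\[
 \Lambda\le t_K^2U_K-\mu+M\norm{w_K-\bar w}+\varepsilon_K .
\]
Now let $K\to\infty$ in $I$. The right side tends to zero, so $\Lambda=0$. Because
$S_{k-1}\sim\bar a\kappa k^2/2$ with $\bar a\kappa>0$, this says that
$k^2(U_k+D_k)\to0$.
\end{proof}

\begin{remark}[Relation to the earlier proof]
An energy inequality started at $K$, with a comparison point depending on $N$,
also occurs in Huang's treatment of $\alpha=3$ \cite[Section~6.5]{Huang}. There it
is used after point convergence has been proved, and the positive dissipation is
discarded. Inequality \eqref{eq:twoindex} keeps the dissipation, and choosing both
indices in $I$ avoids any need for point convergence. Our argument relies on
finite dimension, which is the setting of the theorem. It does not reproduce the
explicit intermediate bound of \cite[Lemma~4.5]{Huang}.
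\end{remark}

The rates give the following extension of \cite[Theorem~12]{TFY22} to
history-dependent parameters.

\begin{corollary}\label{cor:point}
Under the hypotheses of Theorem~\ref{thm:root}, $(x^k)$ converges to a point of
$X^*$.
\end{corollary}

\begin{proof}
Let $\bar x$ be a cluster point. By \eqref{eq:descent} and lower semicontinuity,
$F_i(\bar x)\le F_i(x^k)+D_k$ for all $i$ and $k$. Hence $\bar x\in X$ and
$u_0(\bar x)\le W_k\to0$, so $\bar x\in X^*$. Also
$-D_k\le\sigma_k(\bar x)\le U_k$. Theorem~\ref{thm:root} then gives
$\EE_k(\bar x)=\norm{x^k-\bar x}^2+o(1)$, while \eqref{eq:energy} gives
$\EE_N(\bar x)\le\EE_K(\bar x)+\varepsilon_K$ for $K\le N$. Consequently
$\limsup_N\norm{x^N-\bar x}^2\le\liminf_K\norm{x^K-\bar x}^2=0$.
\end{proof}

\section{Convergence rate for \texorpdfstring{$\alpha=3$}{alpha=3}}\label{sec:critical}

Here $t_k=(k+1)/2$ for $k\ge1$. Condition \eqref{eq:clock} holds, and for $k\ge1$
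\[
 \delta_k=\frac14,\quad \eta_k=\frac{6k+3}{(k+2)^2},\quad
 C_k=\frac{k(k+3)}4,\quad P_k=\frac{(k-1)(5k+4)}{4(k+2)^2}\ge0 .
\]
Since $S_k=k/4$ grows only linearly, \eqref{eq:twoindex} no longer yields the rate
$o(k^{-2})$. The estimates of Section~\ref{sec:key} still give the following
description.

\begin{theorem}[{Huang \cite[Theorems~6.1 and~6.2]{Huang}}]\label{thm:critical}
Let Assumption~\ref{ass:geometry} hold and let $\alpha=3$.
\begin{enumerate}
\item[(i)] The sequences $(x^k)$ and $(w_k)$ are bounded, $\norm{v^k}=O(k^{-1})$,
$\sum_kD_k<\infty$, and $U_N\le2\ell R/[N(N+3)]$.
\item[(ii)] The limit $c=\lim_kF(x^k)\in\R^m$ exists. The set
$\mathcal C=\{z\in X:F(z)\le c\}$ is nonempty, closed and convex, and $(x^k)$
converges to some $\bar x\in\mathcal C\cap X^*$.
\item[(iii)] We have $U_k-\sigma_k(\bar x)=o(k^{-2})$, and the sequences $t_k^2W_k$
and $t_k^2(\sigma_k(\bar x)+\ell D_k/2)$ have a common finite limit $\Acrit\ge0$.
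\item[(iv)] The rate $U_k=o(k^{-2})$ holds if and only if $\Acrit=0$.
\end{enumerate}
\end{theorem}

In (ii) we subtract the energies at two cluster points. This idea is due to Jang
and Ryu \cite{JR} and to Bo\c{t}, Fadili and Nguyen \cite{BFN}. Yin \cite{Yin}
applied it to smooth multiobjective problems.

\begin{proof}
(i) Now $\Ncorr_N=0$. As before, \eqref{eq:cumulative} gives the merit bound and the
boundedness of $(w_k)$ and $(x^k)$. The identity $(t_k-1)v^k=w_k-x^k$ gives the
rest. In particular $\varepsilon_K=\frac14\sum_{k\ge K}D_k\to0$.

(ii) Each sequence $F_i(x^k)+D_k$ is nonincreasing, and $F_i$ is bounded below on
bounded sets. So $c$ exists. The set $\mathcal C$ is closed and convex, and it
contains every cluster point of $(x^k)$ by lower semicontinuity.

For $r\in\R^m$ put $\tau_k(r)=\min_i\{F_i(x^k)-r_i\}$. If $F(z)\le r$, then
$\tau_k(r)\le\sigma_k(z)$ and $\tau_{k+1}(r)-\tau_k(r)\le\Delta_k$. By
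\eqref{eq:onestep}, inequality \eqref{eq:energy} therefore holds with $\tau_k(r)$
in place of $\sigma_k(z)$ on both sides. If also $\tau_N(r)\ge-D_N$, then
\eqref{eq:descent} gives $\tau_k(r)\ge-D_k$ for $k\le N$, and so
\begin{equation}\label{eq:level}
 t_N^2\tau_N(r)+\norm{w_N-z}^2\le t_K^2\tau_K(r)+\norm{w_K-z}^2+\varepsilon_K,
 \qquad 1\le K\le N.
\end{equation}
For $z\in\mathcal C$ we have
\begin{equation}\label{eq:sandwich}
 -D_k\le\tau_k(c)\le\sigma_k(z)\le U_k .
\end{equation}
Thus $G_k(z)=t_k^2\tau_k(c)+\norm{w_k-z}^2$ is bounded in $k$, and it converges by
\eqref{eq:level} with $r=c$. Let $z,z'$ be cluster points of $(x^k)$. Convergence of
$G_k(z)-G_k(z')$ means that $\ip{w_k}{z-z'}$ converges. Telescoping
$2kw_k=k(k+1)x^k-(k-1)kx^{k-1}$ shows that $x^N$ is the average of
$w_1,\ldots,w_N$ with weights proportional to $1,\ldots,N$. Hence $\ip{x^N}{z-z'}$
converges too. Its limit equals both $\ip{z}{z-z'}$ and $\ip{z'}{z-z'}$, so $z=z'$.
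Therefore $x^k\to\bar x\in\mathcal C$, and $u_0(\bar x)\le W_k\to0$.

(iii) Since $\norm{w_k-\bar x}^2=t_k^2D_k+o(1)$, we have
$t_k^2(\tau_k(c)+D_k)\to\Acrit:=\lim_kG_k(\bar x)\ge0$. By \eqref{eq:sandwich} it
suffices to show that $\Lambda:=\limsup_Nt_N^2(U_N-\tau_N(c))\le0$. Put
$r^N=F(x^N)-U_N(1,\ldots,1)$. Then $F(z_N)\le r^N$, $\tau_N(r^N)=U_N$, and
$r^N\to c$. Choose a subsequence that realizes $\Lambda$ and along which
$z_N\to z_*$. Lower semicontinuity gives $z_*\in\mathcal C$. Along this subsequence,
\eqref{eq:level} with $(z,r)=(z_N,r^N)$ yields
\[
 \Lambda+\lim_kG_k(z_*)\le G_K(z_*)+\varepsilon_K .
\]
Letting $K\to\infty$ gives $\Lambda\le0$.

(iv) If $\Acrit=0$, then $U_k\le W_k=o(k^{-2})$. Conversely, if $U_k=o(k^{-2})$, then
$k^2W_k$ and $k^2D_k$ both tend to $4\Acrit$. By \eqref{eq:descent},
$W_k-W_{k+1}\ge\eta_kD_k$. Since $k\eta_k\to6$,
\[
 4\Acrit=\lim_KK^2W_K\ge\lim_KK^2\sum_{k\ge K}\eta_kD_k=12\Acrit ,
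\]
which forces $\Acrit=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For history-dependent root momentum, the inequality that proves the rate
$O(k^{-2})$ also proves the rate $o(k^{-2})$, once it is applied between two
indices of a convergent subsequence. Evaluating it at a maximizer for the later
index handles both the sign of the comparison and the supremum in the merit
function. Convergence of the iterates and the known results at $\alpha=3$ follow
from the same one-step estimate. We have not treated the range $\alpha<3$, and our
argument does not decide whether the critical energy $\Acrit$ is always zero.

\end{document}
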